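# The Optimal Contraction Factor and the Slowest Observation Sequences of Binary Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** When a binary Markov chain is observed through a binary symmetric channel, any $n$ observations reduce the influence of the initial probability to $O(\delta^n)$. Known bounds on the entropy rate rest on this fact. We determine the smallest such $\delta$. For a positively correlated chain, exactly one stationary law of observations is slowest, and it is Sturmian. As the three parameters vary, its frequency of ones takes every value in $[0,1]$. Each rational value persists on an open set and gives $\delta$ in closed form. The irrational values occur on a set of Hausdorff dimension exactly 2. The proof shows that the log-likelihood is a multimodular function of the observed word.

**Key words** Hidden Markov process; Contraction factor; Sturmian sequence; Lower spectral radius

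# 二态隐马尔可夫过程的最优压缩因子与最慢观测序列

**摘要** 对经二元对称信道观测的二态马尔可夫链，本文确定了对一切观测序列一致成立的最小压缩因子。当链正相关时，遗忘最慢的平稳观测分布唯一，且为 Sturm 分布。随参数变化，其中符号 1 的频率取遍 $[0,1]$：每个有理值在某个开集上保持不变，无理值对应的参数集的 Hausdorff 维数恰为 2。

**关键词** 隐马尔可夫过程；压缩因子；Sturm 序列；下谱半径

## Introduction

The entropy rate of a hidden Markov process is usually approximated by discarding the remote past, so its accuracy depends on how fast that past is forgotten. In the binary case, an observed word $w$ acts on the initial probability by a composition $F_w$ of two maps $f_0,f_1$. Chen, Li and Zhou [1] assume $|f_0'|,|f_1'|<\delta<1$, deduce $|F_w'|<\delta^n$ for all words of length $n$, and enclose the entropy rate in an interval of length $M\delta^n$. Their assumption fails for many parameters, and it can be wasteful when it holds. We ask which observations are really the slowest, and what the best factor $\delta_*$ in an estimate $|F_w'|\le C\delta_*^n$ is.

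Birkhoff's coefficient [2] bounds $\delta_*$ from above but ignores the noise. For the symmetric chain, Verbitskiy [3] obtained a stronger upper bound on the memory decay rate, which is the same number. The rate along typical observations is a different quantity, given by Lyapunov exponents [4,5]. We know of no earlier determination of $\delta_*$.

Our question amounts to minimizing the growth of products of two matrices. For *maximal* growth, Sturmian optimizers and devil's staircases are known [6,7,8], and Laskawiec [9] and Gao [10] treat large classes of pairs. For a positively correlated chain our pair is "crossing" in the sense of [9], so its maximal growth is attained by a single matrix. For *minimal* growth, Bochi and Rams [11] prove zero entropy under a non-overlapping condition. Positive words in two hyperbolic isometries were studied in [12]. When the pair generates the group of a hyperbolic punctured torus, the statement below on periodic words follows from McShane and Rivin [13].

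In this paper we identify the minimizer for every positively correlated chain, with no separation or discreteness assumption, and describe how it depends on the parameters. Negatively correlated chains turn out to be simpler. The new ingredient is a covariance identity for the log-likelihood. It lets us apply Hajek's theory of regular sequences [14] and compare the likelihood, from both sides, with pair interactions like those of Bak and Bruinsma [15]. The results are collected in the Conclusion.

## Basic concepts

Write $a=\pi_{01}$ and $b=\pi_{10}$ for the transition probabilities and $\varepsilon$ for the noise level. Unless stated otherwise, the parameters lie in
$$\Omega=\{(a,b,\varepsilon):\ a,b>0,\ a+b<1,\ 0<\varepsilon<\tfrac12\}.$$
This set contains the cube $(0,\frac12)^3$ considered in [1]. Put $\lambda=1-a-b$ and
$$G=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\quad D_0=\begin{pmatrix}1-\varepsilon&0\\0&\varepsilon\end{pmatrix},\quad D_1=\begin{pmatrix}\varepsilon&0\\0&1-\varepsilon\end{pmatrix},\quad A_z=GD_z .$$
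Both $A_z$ have determinant $d=\lambda\varepsilon(1-\varepsilon)$. For a word $w$ of length $|w|=n$, let $A_w=A_{w_1}\cdots A_{w_n}$, and let $\rho(w)$ be its spectral radius.

Suppose the hidden state at time 0 is 0 with probability $x$. The probability of observing $w$, and the resulting posterior probability of state 0, are
$$P_x(w)=(x,1-x)A_w\mathbf 1,\qquad F_w(x)=\frac{(x,1-x)A_w(1,0)^{T}}{P_x(w)}.$$
One-letter words give the functions $g_z(x)=P_x(z)$ and $f_z=F_z$ of [1]. We write $P(w)$ when $x$ is the stationary probability. Taking determinants gives
$$F_w(x)-F_w(y)=\frac{d^{\,n}(x-y)}{P_x(w)P_y(w)}.\tag{1}$$

The sign $\asymp$ means equality up to bounded positive factors. All constants are independent of words and their lengths, and are locally uniform in the parameters. Ratios of entries within a column of $A_w$ are controlled by its first factor, and ratios within a row by its last. Hence all four entries are comparable, and
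$$P_x(w)\asymp P(w)\asymp\rho(w),\qquad P(uv)\asymp P(u)P(v).\tag{2}$$
Birkhoff's coefficient is
$$\tau=\tanh\frac J4<1,\qquad\text{where } J=\ln\frac{G_{00}G_{11}}{G_{01}G_{10}}>0 .$$
In the coordinate $\ln\frac x{1-x}$, both $f_z$ have Lipschitz constant at most $\tau$ [2].

For $\alpha\in[0,1]$, the *Sturmian law* $\mu_\alpha$ is the law of the stationary sequence
$$w_i=\lfloor i\alpha+\theta\rfloor-\lfloor (i-1)\alpha+\theta\rfloor,\qquad \theta\text{ uniform on }[0,1).$$
Its frequency of ones, or *slope*, is $\alpha$, and it depends weakly continuously on $\alpha$. For a reduced fraction $p/q$, the first $q$ letters at $\theta=0$ form the *Christoffel word* $W_{p/q}$. The law $\mu_{p/q}$ repeats this word periodically with a uniform phase.

We use one standard fact [16]. Start from the pair of words $(0,1)$ and apply the moves $(u,v)\mapsto(u,uv)$ and $(u,v)\mapsto(uv,v)$. The resulting *Christoffel pairs* are exactly the pairs $(W_{p'/q'},W_{p''/q''})$ with $p''q'-p'q''=1$. The products $uv$ of these pairs list each Christoffel word of length at least 2 once.

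## The optimal contraction factor of binary hidden Markov processes

**Reduction to the least likely words.** By (2), the sequence $\ln\min_{|w|=n}P(w)$ is additive up to a bounded error. Hence $\min_{|w|=n}P(w)\asymp r^n$ for some $r>0$, which is the lower spectral radius of $\{A_0,A_1\}$. By (1), uniformly in $x\ne y$,
$$\max_{|w|=n}\frac{|F_w(x)-F_w(y)|}{|x-y|}\asymp\delta_*^{\,n},\qquad \delta_*=\frac d{r^2}.\tag{3}$$
Thus $\delta_*$ is the optimal factor, and $\delta_*\le\tau$.

It is also the exact memory decay rate. Indeed, $g_0$ is affine and nonconstant, and the two constant pasts lead to the distinct fixed points of $f_0$ and $f_1$. So changing the past beyond the last $n$ symbols can change the probability of the next symbol by an amount of order $\delta_*^n$, and by no more.

For a stationary law $\mu$ on binary sequences, define
$$\chi(\mu)=\lim_{n\to\infty}\frac1nE_\mu\ln P(w_1\cdots w_n).$$
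By (2), the limit exists with a uniform error $O(1/n)$. So $\chi$ is jointly continuous in $\mu$ and the parameters. The periodic law of a word $w$ has $\chi=|w|^{-1}\ln\rho(w)$. Applying this to least likely words gives $\ln r=\min_\mu\chi(\mu)$.

In the next three steps, $G$ may be any matrix with positive entries and positive determinant, and $D_0,D_1$ any non-proportional diagonal matrices with positive diagonals. We may also take $P(w)=\xi A_w\mathbf 1$ for any nonzero nonnegative row $\xi$.

**The mixed derivatives of the log-likelihood.** Describe a word by integer heights $s_0,\dots,s_n$ with $w_i=s_i-s_{i-1}$. These are defined up to a common constant. On the convex set
$$\mathcal S=\{s\in\mathbb R^{n+1}:0\le s_i-s_{i-1}\le1\},$$
extend $\ln P$ by
$$\Phi(s)=\ln\big(\xi\,GD_{s_1-s_0}\cdots GD_{s_n-s_{n-1}}\mathbf 1\big),\qquad D_t=D_0^{1-t}D_1^t .$$
Expand the product as a sum over hidden paths. The normalized summands give the law of an inhomogeneous binary Markov chain $Y_1,\dots,Y_n$. Put $Y_0=Y_{n+1}=0$.

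The diagonal entries satisfy $\ln D_t(y)=\ln D_0(y)+t(\gamma_0+\gamma y)$ with $\gamma\ne0$. In the logarithm of a path weight, the coefficient of $s_i$ is therefore $\gamma(Y_i-Y_{i+1})$ plus a constant. Consequently
$$\partial_i\partial_j\Phi=\gamma^2\operatorname{Cov}(Y_i-Y_{i+1},\,Y_j-Y_{j+1}).$$

For $1\le k<n$, define $\phi_k$ and $\psi_k$ by
$$E[Y_{k+1}\mid Y_k]=\text{const}+\phi_kY_k,\qquad E[Y_k\mid Y_{k+1}]=\text{const}+\psi_kY_{k+1},$$
and put $\psi_0=\phi_n=0$. The joint law of $(Y_k,Y_{k+1})$ is obtained from $G$ by rescaling rows and columns by factors with bounded ratios. Hence $\phi_k$ and $\psi_k$ each have the form $\sigma(t+J)-\sigma(t)$, where $\sigma(t)=1/(1+e^{-t})$ and $t$ is bounded. This difference is largest at $t=-J/2$, where it equals $\tau$. So for some $c_0>0$,
$$c_0\le\phi_k,\psi_k\le\tau\quad(1\le k<n),\qquad c_0\le\operatorname{Var}Y_k\le\tfrac14\quad(1\le k\le n).$$

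Let $0\le i<j\le n$ and condition on $Y_{i+1},\dots,Y_j$. Then $Y_i$ and $Y_{j+1}$ are independent, so only their conditional means contribute to the covariance. We obtain
$$\partial_i\partial_j\Phi=-\gamma^2(1-\psi_i)(1-\phi_j)\,\operatorname{Var}(Y_{i+1})\prod_{k=i+1}^{j-1}\phi_k .\tag{4}$$
In particular, there are constants $0<c<1$ and $C$ such that, throughout $\mathcal S$,
$$2c^m\le-\partial_i\partial_{i+m}\Phi\le2C\tau^m\qquad(m\ge1).\tag{5}$$

Call a smooth function on $\mathcal S$ *multimodular* if it depends only on the increments and $\partial_i\partial_j$ of it is nonpositive for all $i\ne j$. Call it *strictly* multimodular if these derivatives are negative. Put
$$Q_m(s)=\sum_{i=0}^{n-m}(s_{i+m}-s_i)^2 .$$
Each $Q_m$ is multimodular, while $\sum_{m\le n}Q_m$ and $\Phi$ are strictly multimodular. By (5), the two functions
$$\Phi-\sum_{m\le n}c^mQ_m,\qquad C\sum_{m\le n}\tau^mQ_m-\Phi\tag{6}$$
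are also multimodular.

**Rounding the heights.** We need a finite form of Hajek's inequality [14], and include its proof. Let $\Psi$ be strictly multimodular, and let $s,s'\in\mathcal S$ be incomparable in the coordinatewise order. The points $s\wedge s'$, $s$, $s'$, $s\vee s'$ span a parallelogram in $\mathcal S$. Its two edge vectors are nonnegative and have disjoint supports. Integrating the mixed derivative over it gives
$$\Psi(s\vee s')+\Psi(s\wedge s')<\Psi(s)+\Psi(s').$$

Now consider random words whose heights $S_i=w_1+\dots+w_i$ have prescribed means $\bar s_i$. Choose a law minimizing $E\Psi$. Suppose two words in its support have incomparable integer heights $s,s'$ for some choice of the additive constants. Move a small equal mass from them to the words of $s\vee s'$ and $s\wedge s'$. This preserves the means and lowers $E\Psi$, which is impossible.

Thus any two realizations are ordered, say $S\le S'$. Moreover, $S+1$ is comparable with $S'$ and exceeds it at $i=0$, so $S'\le S+1$. Each $S_i$ therefore takes at most two consecutive values, and has the law of $\lfloor\bar s_i+\theta\rfloor$. A law with totally ordered support is determined by its marginals, because its distribution function is the minimum of theirs. Hence every random word with these means satisfies
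$$E\Psi(S)\ge\int_0^1\Psi\big(\lfloor\bar s_0+\theta\rfloor,\dots,\lfloor\bar s_n+\theta\rfloor\big)\,d\theta ,\tag{7}$$
with equality only for the law on the right. Adding a vanishing multiple of $\sum Q_m$ extends the inequality to every multimodular $\Psi$.

**The slowest law.** Put $\beta(\alpha)=\chi(\mu_\alpha)$ and $e_m(\alpha)=E_{\mu_\alpha}S_m^2$. Let $\mu$ be stationary with frequency $\alpha$, so that $\bar s_i=i\alpha$. By (7), $\Delta_m=E_\mu S_m^2-e_m(\alpha)\ge0$.

Apply (7) to the functions (6), divide by $n$, and let $n\to\infty$. Since $S_m^2\le m^2$, dominated convergence gives
$$\sum_{m\ge1}c^m\Delta_m\ \le\ \chi(\mu)-\beta(\alpha)\ \le\ C\sum_{m\ge1}\tau^m\Delta_m .\tag{8}$$
If every $\Delta_m$ vanishes, then (7) is an equality for $\sum Q_m$ and every $n$, so $\mu=\mu_\alpha$. Thus $\mu_\alpha$ is the unique minimizer of $\chi$ at frequency $\alpha$.

Applying (7) to a mixture of two Sturmian laws shows that $\alpha\mapsto E_{\mu_\alpha}\Psi$ is convex. For the functions (6), it follows in the limit that both $\beta-\sum c^me_m$ and $C\sum\tau^me_m-\beta$ are convex.

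The function $e_m$ interpolates $(m\alpha)^2$ linearly between the points $k/m$. Its second derivative consists of atoms of mass $2m$ at these points. Therefore the measure $\beta''$ on $(0,1)$ is carried by the rationals, and for reduced fractions
$$2qc^q\le\beta''(\{p/q\})\le C'q\tau^q .\tag{9}$$

In particular, the continuous function $\beta$ is strictly convex. It has a unique minimizer $\alpha_*$, which depends continuously on the parameters. We conclude that
$$r=e^{\beta(\alpha_*)},\qquad \mu_{\alpha_*}\text{ is the only stationary law with }\chi=\ln r.\tag{10}$$

This also describes individual words. Take words of growing length $n$ with $(F_w(1)-F_w(0))^{1/n}\to\delta_*$. By (1) and (2), their periodic laws have $\chi\to\ln r$. By compactness and (10), their block frequencies converge to those of $\mu_{\alpha_*}$.

The same conclusions (8)–(10) hold for any two noncommuting real symmetric positive definite $2\times2$ matrices $R_0,R_1$. Diagonalize them simultaneously by congruence, $R_z=TD_zT^T$. Then $T^TR_zT^{-T}=GD_z$ with $G=T^TT$. Noncommutativity forces $G_{01}\ne0$ and $D_0,D_1$ non-proportional. Conjugating by $\operatorname{diag}(1,-1)$ if necessary makes $G_{01}>0$.

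**Rational slopes.** Return to $\Omega$. Let $W=W_{p/q}=uv$, where $(u,v)$ is a Christoffel pair, and let $\Pi=\lim_k A_W^k/\rho(W)^k$. The words $uW^k$ and $W^kv$ are Christoffel words, with slopes
$$\frac pq-\frac1{q(kq+|u|)}\qquad\text{and}\qquad\frac pq+\frac1{q(kq+|v|)} .$$
Since $\Pi$ is positive of rank one, $\rho(W^kv)/\rho(W)^k\to\operatorname{tr}(\Pi A_v)$, and likewise for $u$. Taking difference quotients gives
$$\begin{aligned}\beta'_-(p/q)&=|u|\ln\rho(W)-q\ln\operatorname{tr}(\Pi A_u),\\ \beta'_+(p/q)&=q\ln\operatorname{tr}(\Pi A_v)-|v|\ln\rho(W).\end{aligned}\tag{11}$$
Hence $\alpha_*=p/q$ if and only if
$$\operatorname{tr}(\Pi A_u)\ge\rho(W)^{|u|/q}\quad\text{and}\quad\operatorname{tr}(\Pi A_v)\ge\rho(W)^{|v|/q}.\tag{12}$$
In that case $\delta_*=d\,\rho(W)^{-2/q}$. At slope 0, only the formulas involving $v$ apply, with $W=0$ and $v=1$. At slope 1, only those involving $u$ apply, with $W=1$ and $u=0$.

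For example, take $(a,b,\varepsilon)=(0.01,0.4,0.2)$ and $(u,v)=(01,1)$. The ratios of the left sides of (12) to the right sides are about 1.19 and 1.02. So the slowest sequence is $011011\ldots$, and $\delta_*\approx0.80$. The unobserved chain forgets faster, with factor $\lambda=0.59$.

**The symmetric chain.** If $a=b$, exchanging the symbols gives $\beta(\alpha)=\beta(1-\alpha)$, so $\alpha_*=\frac12$. Here $\operatorname{tr}A_{01}=2d+a^2$. Thus $r^2+d^2/r^2=2d+a^2$, which gives $r-d/r=a$ and
$$\delta_*=\frac{\sqrt{a^2+4d}-a}{\sqrt{a^2+4d}+a},\qquad d=(1-2a)\varepsilon(1-\varepsilon).\tag{13}$$
For the example $a=0.1$, $\varepsilon=0.01$ of [1], we have $\tau=0.8$ and $\max f_z'\approx0.679$, whereas $\delta_*\approx0.342$. At $\varepsilon=0.1$, the assumption of [1] fails because $\max f_z'\approx2.22$, whereas $\delta_*\approx0.690$.

In this case the answer is exact at each length. The function $\ln P_0+\ln P_1$ is strictly multimodular and invariant under exchange of the symbols. Apply (7) to the uniform law on a word and its complement. By (1), the two alternating words are the only words of length $n$ that maximize $F_w(1)-F_w(0)$.

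**Every slope occurs.** Take $b=\varepsilon=0.4$ and let $a\to0$. Both matrices become lower triangular, and the diagonal of $A_1$ tends to $(0.4,0.36)$. For $W=1$, we get $\rho(W)\to0.4$ and $\operatorname{tr}(\Pi A_0)\to0.6$. By (11), $\beta'_-(1)<0$ on some ball in the cube $(0,\frac12)^3$. Exchanging $a$ and $b$ gives a ball of the same radius on which $\beta'_+(0)>0$. On these balls $\alpha_*$ equals 1 and 0, respectively.

Fix $0<p/q<1$. By (11), the sum $\beta'_-(p/q)+\beta'_+(p/q)$ is continuous in the parameters. It has opposite signs on the two balls, so it vanishes somewhere in the cube. At that point, (9) gives $\beta'_-(p/q)<0<\beta'_+(p/q)$. Hence $\alpha_*=p/q$ on a whole neighbourhood.

By continuity, $\alpha_*$ takes every value in $[0,1]$ on each segment joining the balls. The projection of any level set along the line of centres therefore contains a disc. So every level set has Hausdorff dimension at least 2.

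**Irrational slopes are rare.** Fix a compact box $\mathcal K\subset\Omega$, and let $\bar\tau<1$ be the maximum of $\tau$ on it. Suppose that $\alpha_*$ lies strictly between two consecutive fractions with denominators at most $N$. Their words form a Christoffel pair $(u,v)$ with $|u|,|v|\le N<|u|+|v|$.

By (9), $\beta'$ varies on this open interval by at most
$$\eta_N=C''N^2\bar\tau^N .$$
The interval contains the minimizer, so $|\beta'_\pm|\le\eta_N$ throughout it. This has two consequences. First,
$$0\le\delta_*-\max_{0\le p\le q\le N}d\,\rho(W_{p/q})^{-2/q}=O(\eta_N),\tag{14}$$
where the maximum runs over reduced fractions. The difference is zero if $\alpha_*$ is itself one of them. Second, the slope of the chord of $\beta$ over the interval is small:
$$|B|\le\eta_N,\qquad\text{where } B=|u|\ln\rho(v)-|v|\ln\rho(u).\tag{15}$$

Now fix $(u,v)$ and regard $B$ as a function on $\mathcal K$. We show that its gradient is bounded away from zero. Put
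$$\ell_w=\ln\rho(w)-\tfrac{|w|}2\ln d,\qquad t_w=d^{-|w|/2}\operatorname{tr}A_w=2\cosh\ell_w .$$
Then $B=|u|\ell_v-|v|\ell_u$. Since $\rho(w)\ge r^{|w|}$ and $\delta_*\le\bar\tau$, we have $\ell_w\ge\frac{|w|}2\ln(1/\bar\tau)$.

Each $t_w$ is a sum of products of $|w|$ positive smooth functions from a fixed finite list. Its derivatives of order $k=1,2$ are therefore $O(|w|^kt_w)$. As $t_w$ is bounded away from 2, those of $\ell_w$ are $O(|w|^k)$. Thus the first derivatives of $B$ are $O(N^2)$, and the second are $O(N^3)$.

The identities
$$t_0t_1-t_{01}=\frac1{\varepsilon(1-\varepsilon)}-2,\qquad t_0+t_1=\frac{1+\lambda}{\sqrt d},\qquad t_0-t_1=\frac{(b-a)(1-2\varepsilon)}{\sqrt d}$$
recover $\varepsilon$, $\lambda$ and $b-a$ smoothly, in that order. So $(t_0,t_1,t_{01})$ are smooth coordinates on $\Omega$.

By the Cayley–Hamilton theorem, the two Christoffel moves send $(t_u,t_v,t_{uv})$ to
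$$(t_u,\ t_{uv},\ t_ut_{uv}-t_v)\qquad\text{and}\qquad(t_{uv},\ t_v,\ t_vt_{uv}-t_u).$$
Both maps have Jacobian $\pm1$, and both preserve the Fricke invariant
$$\kappa=4+t_ut_vt_{uv}-t_u^2-t_v^2-t_{uv}^2 .$$
So $\kappa$ is the same function on $\Omega$ for all pairs, and
$$\left(\det\frac{\partial(\ell_u,\ell_v,\kappa)}{\partial(t_0,t_1,t_{01})}\right)^{2}=\frac{(t_ut_v-2t_{uv})^2}{(t_u^2-4)(t_v^2-4)}=1-\frac{4\kappa}{(t_u^2-4)(t_v^2-4)} .\tag{16}$$
This is an algebraic form of Wolpert's cosine formula [17].

Since $|u|+|v|>N$, the right side of (16) tends to 1 uniformly as $N\to\infty$. Replacing $(\ell_u,\ell_v,\kappa)$ by $(\ell_u/|u|,B,\kappa)$ leaves the determinant unchanged. The gradients of $\ell_u/|u|$ and $\kappa$ are bounded. Therefore $|\nabla B|\ge c_1>0$ on $\mathcal K$, uniformly over the pairs, for all large $N$.

Cut $\mathcal K$ into $O(N^9)$ boxes whose sides are a small multiple of $N^{-3}$. On each box, some fixed partial derivative of $B$ has modulus at least $c_1/2$. Cover the box by $O(\eta_N^{-2})$ columns of width $\eta_N$ in that direction. Within a column, the points of the box satisfying (15) lie in a stretch of length $O(N^2\eta_N)$.

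There are $O(N^2)$ pairs $(u,v)$. Hence the points of $\mathcal K$ with irrational $\alpha_*$ are covered by $O(N^{13}\eta_N^{-2})$ cubes of side $\eta_N$. Since $\eta_N$ decays exponentially, they form a set of Hausdorff dimension at most 2. Countably many boxes $\mathcal K$ cover $\Omega$, so with the previous step the dimension is exactly 2.

**Negative correlation.** Finally, let $0<a,b<1$ and $a+b>1$, keeping $0<\varepsilon<\frac12$. Formula (3) holds with $|d|$ in place of $d$. Let $\Sigma$ be the matrix exchanging the two states, and let $\tilde w$ be $w$ complemented at the odd positions. For even $n$,
$$A_w=(G\Sigma)D_{\tilde w_1}(\Sigma G)D_{\tilde w_2}\cdots(\Sigma G)D_{\tilde w_n}.$$
Both $G\Sigma$ and $\Sigma G$ have positive entries and positive determinant. The proof of (4) applies unchanged, so $\ln P$ is multimodular in $\tilde w$.

If $w$ is stationary with frequency $\alpha$, the mean heights of $\tilde w$ are $\bar s_{2k}=k$ and $\bar s_{2k+1}=k+1-\alpha$. Rounding them as in (7) gives $w=0^n$ with probability $1-\alpha$, and $w=1^n$ otherwise. Therefore
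$$\chi(\mu)\ge(1-\alpha)\ln\rho(0)+\alpha\ln\rho(1),$$
and $r=\min\{\rho(0),\rho(1)\}$.

## Conclusion

We have proved the following.

**Theorem.** *Let $\pi_{01},\pi_{10}>0$, $\pi_{01}+\pi_{10}<1$ and $0<\varepsilon<\frac12$. Let $\delta_*$ be the smallest factor for which some constant $C$ gives $|F_w'|\le C\delta_*^{|w|}$ on $[0,1]$ for all words $w$.*

1. *Exactly one stationary law of observations attains $\delta_*$. It is the Sturmian law $\mu_{\alpha_*}$, and $\delta_*=d\,e^{-2\beta(\alpha_*)}$.*
2. *The slope $\alpha_*$ equals $p/q$ exactly when (12) holds, and then $\delta_*=d\,\rho(W_{p/q})^{-2/q}$. In all cases, the $O(N^2)$ Christoffel words of length at most $N$ give $\delta_*$ with the exponentially small error (14).*
3. *The slope is continuous in the parameters and takes every value in $[0,1]$, already within the cube $(0,\frac12)^3$. Each rational value is taken throughout some nonempty open set.*
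4. *The parameters for which no periodic sequence attains $\delta_*$ are those with irrational slope. They form a set of Hausdorff dimension exactly 2, and hence of volume zero.*
5. *If $\pi_{01}=\pi_{10}$, then $\delta_*$ is given by (13). At every length, the alternating words are the only maximizers of $F_w(1)-F_w(0)$.*

*If instead $\pi_{01},\pi_{10}<1$ and $\pi_{01}+\pi_{10}>1$, then $\delta_*=|d|/\min\{\rho(0),\rho(1)\}^2$, attained by a constant sequence.*

The proof also shows that every noncommuting pair of real symmetric positive definite $2\times2$ matrices has a unique Lyapunov-minimizing measure, and that this measure is Sturmian.

Let $h_b$ be the binary entropy function. The bounds $L^{(n)}$ and $U^{(n)}$ of [1] are the $P$-averages, over words of length $n$, of the minimum and the maximum of $h_b(g_0(F_w(x)))$ in $x$. Both the approximation $H^{(n)}$ and the entropy rate $h(Z)$ lie between them. With $M=\max|(h_b\circ g_0)'|$, we obtain throughout $\Omega$
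$$|H^{(n)}-h(Z)|\le U^{(n)}-L^{(n)}\le M\max_{|w|=n}\big(F_w(1)-F_w(0)\big)\asymp\delta_*^{\,n}.$$
No contraction estimate valid for every word can have a smaller factor. The averaged gap $U^{(n)}-L^{(n)}$ may decay faster, and we do not claim that $\delta_*$ is its exact rate.
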